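\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{\Large \bf
A Short Proof Of The Discrete-Time Model For\\
Continuous-Time Volterra Distortion In\\
Zero-Order-Hold Phase-Amplitude Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A square summable discrete-time (DT) signal passes through a zero-order
hold, modulates a carrier whose frequency is an integer multiple of the
sampling rate, is distorted by a continuous-time (CT) Volterra monomial,
and is then band-pass filtered and de-modulated. Tanovic, Megretski, Li,
Stojanovic and Osqui expressed the output as a finite sum of DT Volterra
monomials, each followed by an explicit linear time-invariant (LTI)
filter. We prove their formula, with its misprints corrected, for every
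degree and all non-negative delays. The proof evaluates the modulator at
one time instant, multiplies out once, and integrates once. It needs no
auxiliary lemma and no reduction to special cases. We treat both the
conventional de-modulator and the one which inverts the modulator exactly.
\end{abstract}

\noindent{\bf Key Words:} baseband models, Volterra series, lifting,
digital pre-distortion

\section{Notation and Terminology}
\begin{tabular}{ll}
$j$ & the imaginary unit\\
$\mathbb N$ & the set $\{1,2,\dots\}$\\
$[a:b]$ & the set $\{a,a+1,\dots,b\}$\\
$\mathbf 1_J$ & the indicator function of a set $J$\\
$\mathcal L$ & real CT signals which are bounded and have finite energy\\
$\ell(X)$ & DT signals of finite energy with values in $X$\\
$f*h$ & convolution of DT signals
\end{tabular}
\vskip3mm
\noindent Bold capitals stand for {\sl systems}, i.e., maps between signal
spaces, and $\mathbf{QG}$ means $\mathbf G$ followed by $\mathbf Q$.
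Italic capitals are used for Fourier transforms,
\[ Y(j\omega)=\int_{\mathbb R}y(t)e^{-j\omega t}dt,\qquad
   U(e^{j\Omega})=\sum_{n\in\mathbb Z}u[n]e^{-j\Omega n}, \]
taken in the $L^2$ sense. Identities between transforms hold almost
everywhere, and $\Omega$ ranges over $(-\pi,\pi)$.

\section{Introduction and Motivation}
To pre-distort the input of a power amplifier digitally, one needs to know
how an analog nonlinearity looks from the digital side. Tanovic,
Megretski, Li, Stojanovic and Osqui \cite{TMLSO14} studied this question
for the system $\mathbf S=\mathbf{DHFM}$ drawn below:
\[ \xrightarrow{~w[n]~}\boxed{~\mathbf M~}
   \xrightarrow{~x(t)~}\boxed{~\mathbf F~}
   \xrightarrow{~y(t)~}\boxed{~\mathbf H~}
   \xrightarrow{\qquad}\boxed{~\mathbf D~}
   \xrightarrow{~v[n]~} \]
Fix a sampling interval $T>0$ and a carrier frequency $\omega_c=2\pi M/T$
with $M\in\mathbb N$. The {\sl modulator}
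$\mathbf M:\ell(\mathbb C)\to\mathcal L$ produces
\begin{equation}\label{eq:mod}
 x(t)=\frac1T\sum_{n\in\mathbb Z}p\Big(\frac tT-n\Big)\,
 \mathrm{Re}\big\{e^{j\omega_ct}w[n]\big\},\qquad p=\mathbf 1_{[0,1)}.
\end{equation}
The {\sl distortion} $\mathbf F$ is a finite CT Volterra series
\begin{equation}\label{eq:volterra}
 y(t)=\sum_{\kappa=1}^{N_b}b_\kappa\prod_{l=1}^{\beta_\kappa}
 x(t-t_{\kappa,l}),\qquad
 b_\kappa\in\mathbb R,\quad\beta_\kappa\in\mathbb N,\quad t_{\kappa,l}\ge0,
\end{equation}
and $\mathbf H$ is the ideal filter with pass band
$\big||\omega|-\omega_c\big|<\pi/T$. (A constant term, allowed in
\cite{TMLSO14}, is removed by $\mathbf H$, so we leave it out.)

Two de-modulators appear in \cite{TMLSO14}. The {\sl conventional} one,
$\mathbf D_0$, is drawn there in Figure~3, next to the main theorem. It
multiplies by $e^{-j\omega_ct}$, applies an ideal low-pass filter with
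cutoff $\pi/T$, and samples at the times $nT$. We normalize the gain of
the filter to $T$, so that $u=\mathbf D_0y$ means
\[ u[n]=\frac T{2\pi}\int_{-\pi/T}^{\pi/T}
   Y(j\omega_c+j\omega)\,e^{j\omega nT}d\omega, \]
or, equivalently,
\begin{equation}\label{eq:demod}
 U(e^{j\Omega})=Y(j\omega_c+j\Omega/T).
\end{equation}
In particular, $\mathbf D_0\mathbf H=\mathbf D_0$. An {\sl ideal}
de-modulator is a real-linear system
$\mathbf D:\mathcal L\to\ell(\mathbb C)$ such that $\mathbf{DHM}$ is the
identity.

The main result of \cite{TMLSO14}, Theorem~2.1 there, is an explicit
formula for the contribution of one monomial of \eqref{eq:volterra}. It
implies that $\mathbf S=\mathbf{LV}$, where $\mathbf V$ generates finitely
many DT Volterra monomials and $\mathbf L$ is LTI. The expanded paper
\cite[Theorem~4.1]{TMLSO15} gives the same proof in more detail, amends
the statement, and inserts the linear system $\mathbf A$ by which the two
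de-modulators differ. A journal version is \cite{TMLSO18}; our comparisons
are with the texts of \cite{TMLSO14,TMLSO15} only. Those proofs redraw a
single short delay as four parallel pulse modulators, multiply the
resulting pulse trains, convert products of cosines and of sines to
exponentials separately, and finally pass from short delays to long ones.

In this paper we obtain the formula directly from \eqref{eq:mod}. Write
time as $t=nT+s$ with $0\le s<T$. A delayed copy of $x$, carrier included,
is then a finite sum of terms
\[ (\text{a sample of the input, indexed by }n)\times
   (\text{a fixed function of }s). \]
In a product of such sums the variables $n$ and $s$ remain separated, and
the Fourier transform of a separated term is a sum over $n$ times an
integral over $s$. The sum is the spectrum of a DT monomial, and the
integral is the frequency response of its filter.

The tools are standard. The substitution $t=nT+s$ is the {\sl lifting} of
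sampled-data control \cite{BPFT91,Yam94}, which is applied to nonlinear
state-space systems in \cite{YY23}. Splitting a passband signal into two
conjugate parts before multiplying is the usual route to band-pass
Volterra models \cite{BBD79}. The formula itself, and its indexing by four
kinds of samples, belong to \cite{TMLSO14}. Our contribution is the
shorter derivation.

\section{Main Result}
For $d\in\mathbb N$ and $\tau\in[0,\infty)^d$, let $\mathbf F_\tau$ be the
system $x\mapsto y$ with $y(t)=\prod_{l=1}^dx(t-\tau_l)$. Write
$\tau_l=k_lT+\tau_l'$, where $k_l$ is an integer and $0\le\tau'_l<T$, and
write the input as $w=i+jq$ with $i,q$ real. For $l\in[1:d]$ and
$\mu\in[1:4]$, define a sample $a_{l,\mu}$, a window $c_{l,\mu}$ and an
exponent $\eta_\mu$ by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|c|}
\hline
$\mu$ & 1 & 2 & 3 & 4\\
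\hline\hline
$a_{l,\mu}[n]$ & $i[n-k_l-1]$ & $i[n-k_l]$ & $q[n-k_l-1]$ & $q[n-k_l]$\\
\hline
$c_{l,\mu}$ & $\mathbf 1_{[0,\tau'_l)}$ & $\mathbf 1_{[\tau'_l,T)}$
            & $\mathbf 1_{[0,\tau'_l)}$ & $\mathbf 1_{[\tau'_l,T)}$\\
\hline
$\eta_\mu$ & 0 & 0 & 1 & 1\\
\hline
\end{tabular}
\end{center}
For $m\in[1:4]^d$ and $r\in\{-1,1\}^d$, with $l$ running over $[1:d]$, put
\begin{align*}
 f_{m,k}&=\prod_la_{l,m_l}, & N_2(m)&=\sum_l\eta_{m_l}, &
 \sigma(r)&=-1+\sum_lr_l,\\
 p_{m,\tau}&=T^{-d}\prod_lc_{l,m_l}, & \pi_m(r)&=\prod_lr_l^{\eta_{m_l}}, &
 (r,\tau)&=\sum_lr_l\tau_l.
\end{align*}
Thus $p_{m,\tau}$ is a rectangular pulse on the intersection of $d$
intervals. That intersection is the possibly empty interval
$[\tau_{min},\tau_{max})$, where
\[ \tau_{min}=\max\big(\{0\}\cup\{\tau'_l:m_l\text{ even}\}\big),\qquad
   \tau_{max}=\min\big(\{T\}\cup\{\tau'_l:m_l\text{ odd}\}\big). \]

Part (a) below is Theorem~2.1 of \cite{TMLSO14}, with three misprints
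corrected. In \cite{TMLSO14}, the operations $\max$ and $\min$ above are
interchanged; the coefficient $j^{N_2(m)}\pi_m(r)$ is printed as
$(-j)^{N_2(m)}(-1)^{\pi_m(r)}$; and the pulse has height $1/T$, although
each of the $d$ factors contributes $1/T$. The first two corrections are
already in \cite[(4) and (18)]{TMLSO15}, and Section~4 shows that they are
necessary. The third has no effect when $T=1$. Part (b) is the form of the
result given in \cite{TMLSO15}, up to normalization.

\begin{theorem}\label{thm:main}
Let $T>0$, $M,d\in\mathbb N$, $\tau\in[0,\infty)^d$ and
$w\in\ell(\mathbb C)$.

{\rm(a)} The signal $u=\mathbf D_0\mathbf{HF}_\tau\mathbf Mw$ equals
\begin{equation}\label{eq:main}
 u=\sum_{m\in[1:4]^d}f_{m,k}*h_{m,\tau},
\end{equation}
where
\begin{equation}\label{eq:H}
 H_{m,\tau}(e^{j\Omega})=\frac{j^{N_2(m)}}{2^d}\sum_{r\in\{-1,1\}^d}
 \pi_m(r)\,P_{m,\tau}\Big(j\frac\Omega T-j\omega_c\sigma(r)\Big)\,
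 e^{-j\omega_c(r,\tau)}.
\end{equation}

{\rm(b)} The system $\mathbf D_0\mathbf M$ has a bounded real-linear
inverse $\mathbf A$. Ideal de-modulators exist, and each of them satisfies
\[ \mathbf{DHF}_\tau\mathbf Mw=\mathbf Au
   =\sum_{m\in[1:4]^d}f_{m,k}*(\mathbf Ah_{m,\tau}). \]
\end{theorem}

\begin{proof}[Proof of {\rm(a)}]
Let $x=\mathbf Mw$ and $y=\mathbf F_\tau x$, and fix $n\in\mathbb Z$ and
$s\in[0,T)$. At time $nT+s-\tau_l$ the modulator holds the sample
$w[n-k_l-1]$ if $s<\tau'_l$, and $w[n-k_l]$ otherwise. Since
$e^{j\omega_cnT}=1$ and
$\mathrm{Re}\{(i+jq)e^{j\theta}\}
=\frac12\sum_{\rho=\pm1}(i+j\rho q)e^{j\rho\theta}$ for real $\theta$,
definition \eqref{eq:mod} reads
\begin{equation}\label{eq:one}
 x(nT+s-\tau_l)=\frac1{2T}\sum_{\mu=1}^4\sum_{\rho=\pm1}
 a_{l,\mu}[n]\;c_{l,\mu}(s)\,(j\rho)^{\eta_\mu}e^{j\rho\omega_c(s-\tau_l)}.
\end{equation}
Multiply these identities over $l\in[1:d]$, writing $(m_l,r_l)$ for the
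pair $(\mu,\rho)$ chosen in the $l$-th factor:
\begin{equation}\label{eq:product}
 y(nT+s)\,e^{-j\omega_cs}=\sum_mf_{m,k}[n]\,
 \bigg[\frac{j^{N_2(m)}}{2^d}\sum_r\pi_m(r)\,p_{m,\tau}(s)\,
 e^{j\omega_c\sigma(r)s}e^{-j\omega_c(r,\tau)}\bigg].
\end{equation}
The integral of the bracket against $e^{-j\Omega s/T}$ over $[0,T)$ is,
term by term, the right side of \eqref{eq:H}. Hence, cutting the Fourier
integral in \eqref{eq:demod} at the points $nT$, we get
\begin{align*}
 U(e^{j\Omega})
 &=\sum_{n\in\mathbb Z}e^{-j\Omega n}\int_0^T
   y(nT+s)\,e^{-j\omega_cs}e^{-j\Omega s/T}ds\\
 &=\sum_mF_{m,k}(e^{j\Omega})\,H_{m,\tau}(e^{j\Omega}),
\end{align*}
which is \eqref{eq:main}. Both equalities hold in $L^2(-\pi,\pi)$ by
Plancherel's theorem, since $y$ and $f_{m,k}$ are products of bounded
signals of finite energy and $H_{m,\tau}$ is bounded.
\end{proof}

Part (b) amounts to identifying the ideal de-modulator, which does not
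involve the distortion. In \cite[Section~3.1]{TMLSO15} this description is
stated ahead of the theorem, as part of the setup. We verify it so that
nothing has to be quoted.

\begin{proof}[Proof of {\rm(b)}]
For a function $Z$ of $\Omega$, let $Z^\sharp$ be obtained by replacing
$\Omega$ with $-\Omega$ and conjugating. By (a) with $d=1$ and $\tau=0$,
the signal $z=\mathbf D_0\mathbf Mw$ has transform
\[ Z=\alpha\,(W+\varepsilon W^\sharp),\qquad
   \alpha=\frac{1-e^{-j\Omega}}{2j\Omega},\qquad
   \varepsilon=\frac{\Omega}{\Omega+4\pi M}. \]
Here $\alpha^\sharp=\alpha$, $|\alpha|\ge1/\pi$ and $|\varepsilon|\le1/3$.
Substitution in either direction shows that this relation is equivalent to
\begin{equation}\label{eq:A}
 W=\frac{Z-\varepsilon Z^\sharp}
        {\alpha\,(1-\varepsilon\varepsilon^\sharp)},
\end{equation}
which defines the bounded inverse $\mathbf A$. As
$\mathbf D_0\mathbf H=\mathbf D_0$, the system $\mathbf{AD}_0$ is an ideal
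de-modulator.

Now let $\mathbf D$ be any ideal de-modulator, $y\in\mathcal L$, and
$v=\mathbf{AD}_0y$. Then $\mathbf D_0\mathbf Mv=\mathbf D_0y$. By
\eqref{eq:demod}, the spectra of $\mathbf Mv$ and $y$ agree on the positive
half of the pass band, and therefore on all of it, both signals being
real. So $\mathbf{DH}y=\mathbf{DHM}v=v$, that is,
$\mathbf{DH}=\mathbf{AD}_0$. Finally, $f_{m,k}$ is real, so
$F_{m,k}^\sharp=F_{m,k}$, and \eqref{eq:A} gives
$\mathbf A(f_{m,k}*h_{m,\tau})=f_{m,k}*(\mathbf Ah_{m,\tau})$.
\end{proof}

\begin{corollary}
Let $\mathbf F$ be given by \eqref{eq:volterra}, with
$d=\max\beta_\kappa$ and $t_{max}=\max t_{\kappa,l}$. For either
de-modulator, $\mathbf S=\mathbf{LV}$, where $\mathbf V$ lists the
monomials of degrees $1$ to $d$ in $i[n-\nu]$ and $q[n-\nu]$,
$0\le\nu\le\lceil t_{max}/T\rceil$, and $\mathbf L$ is an LTI system whose
frequency response extends smoothly to the interval $[-\pi,\pi]$.
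\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to each term of \eqref{eq:volterra}, add the
results, and discard the terms with $p_{m,\tau}=0$. The lag $k_l+1$ then
occurs in the $l$-th factor only if $\tau'_l>0$, in which case it equals
$\lceil\tau_l/T\rceil$. Smoothness follows from \eqref{eq:H} and
\eqref{eq:A}, since $P_{m,\tau}$ is an entire function.
\end{proof}

\section{Examples}
Two cases which can be computed by hand confirm the corrections made
above. In both, $T=1$ and $w$ is the unit sample at $n=0$, so that
$x(t)=\mathbf 1_{[0,1)}(t)\cos\omega_ct$ and all transforms are continuous
in $\Omega$.

First let $d=1$ and $\tau=0$. At $\Omega=0$, definition \eqref{eq:demod}
gives
\[ U(1)=\int_0^1\cos(\omega_ct)\,e^{-j\omega_ct}dt=\frac12, \]
and so does \eqref{eq:H}. The printed factor $(-1)^{\pi_m(r)}$ is always
$-1$, because $\pi_m(r)=\pm1$, and it would give $-1/2$.

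Next let $d=2$ and $\tau=(0,1/2)$. Then $y$ is the restriction of
$\gamma(t)=\cos(\omega_ct)\cos(\omega_c(t-1/2))$ to $[1/2,1)$. Only
$m=(2,2)$ and $m=(1,1)$ have $f_{m,k}\ne0$. Their pulses occupy $[1/2,1)$
and the empty set, as they should. With $\max$ and $\min$ interchanged,
they would occupy $[0,1)$ and $[0,1/2)$, and \eqref{eq:main} would describe
the restriction of $\gamma$ to $[0,3/2)$. The two restrictions differ by a
nonzero function of bounded support. Its Fourier transform is entire, so
it cannot vanish throughout the pass band.

\section{Discussion}
Like the proofs in \cite{TMLSO14,TMLSO15}, ours rests on Euler's formula
and the distributive law. The saving comes from fixing the time instant,
and passing to exponentials, before anything is multiplied. This removes
three parts of the earlier argument.
\begin{itemize}
\item The factors \eqref{eq:one} are finite sums of numbers. There is no
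need to build equivalent pulse modulators, or to prove that a product of
infinite pulse trains is again a pulse train (\cite[(5)]{TMLSO14}, argued
in three cases for \cite[(16)]{TMLSO15}).
\item In-phase and quadrature terms carry the same exponentials and differ
only by the scalar $j\rho$. The factors are therefore never sorted into
cosines and sines. The projection operators, the two product-to-sum
expansions, and their recombination
(\cite[(13)--(15), (17), (18)]{TMLSO15}) all drop out.
\item Identity \eqref{eq:one} holds for every delay, with $k_l$ entering
only as an index shift. The separate lemma for short delays
(\cite[Lemma~2.2]{TMLSO14}, \cite[Lemma~4.2]{TMLSO15}) and its extension
to long ones are not needed.
\end{itemize}

The proof also shows that the rectangular shape of $p$ serves only to fill
in the table. Let $p$ in \eqref{eq:mod} be any bounded measurable real
function of bounded support. For each integer lag $\nu$, take two columns,
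with samples $i[n-\nu]$ and $q[n-\nu]$, exponents $0$ and $1$, and the
common window
\[ \mathbf 1_{[0,T)}(s)\;p\Big(\frac{s-\tau_l}T+\nu\Big). \]
Only finitely many of these windows are nonzero, and with $\mu$ running
over the corresponding columns, \eqref{eq:one} is again just
\eqref{eq:mod} re-indexed. The rest of the proof of
Theorem~\ref{thm:main}(a) applies unchanged, so \eqref{eq:main} and
\eqref{eq:H} hold with $m$ running over $d$-tuples of columns. We make no
such claim for part (b), since $\mathbf D_0\mathbf M$ need not be
invertible for a general pulse.

\end{document}
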